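# Variables, Not Literals, Govern Robust Induction against a Locally Generated Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust induction asks for a classifier that is nearly as accurate as the best theory in a bias window. Its main obstacle is the overlap of rules on negative examples. We show that this obstacle depends only on the number $x$ of terms per rule, provided that small substructures of the negative examples are distributed as in a *locally generated* random structure. Positive examples are arbitrary, and so are the numbers of rules and literals. If the proviso holds on sets of $2x$ objects, greedy covering of a sample $E$ has approximation ratio $4^x(1+\ln|E|)$. Our main result is that if it holds on sets of $O(x\log^2(2x)+x\log(1/\varepsilon))$ objects, then the coverage of every theory is determined up to relative error $\varepsilon$, and linear programming finds a threshold classifier with ratio $1/(1-\varepsilon)$. For determining coverage, this number of objects is optimal up to a constant factor and the term $x\log^2(2x)$. Departures from the proviso enter through explicit penalties.

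## 1 INTRODUCTION

A relational learner has to choose among very many theories, and its data rarely fit any of them exactly. Koriche [14] addressed both difficulties with *bias windows*. A window $[x,k]$ contains the disjunctions of existential rules with at most $x$ variables and $k$ literals each, and *robust induction* seeks a theory of least error in the window. For a greedy learner that returns $G$ on a sample $E$, Theorem 4 of [14] states a bound of the form

$$d(G,E)\le \ln(\alpha)\left(d(H,E)+\beta^{1/(\sqrt{|H|}\log|H|)}\right).$$

Here $H$ is an optimal theory with $|H|$ rules, $\alpha$ bounds the positives covered by one rule, and $\beta$ bounds the fraction of negatives shared by two rules. The penalty comes from approximate inclusion-exclusion [15]. For fixed $\beta>0$ it tends to one as the theory grows. Thus the window controls the running time of the learner, but not its accuracy. We ask when it can control both.

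Two lines of research bear on this question. The first allows arbitrary data and treats each of the $n$ available rules as a Boolean feature. Polynomial-time algorithms then reach ratios of about $n^{1/3}$ [2, 4]. Since $n$ can be exponential in $k$, these ratios are large even for modest windows.

The second line assumes that the data look random when few facts are inspected together. Bazzi [3] proved that $O(\log^2(n/\varepsilon))$-wise independence determines the probability of an $n$-term DNF up to additive error $\varepsilon$. Razborov [18] simplified the proof, and Tal [20] sharpened the bound. For monotone DNFs, Sheshadri [19] uses independence linear in the width, at the price of a factor exponential in the width. All these results count atoms. A rule with $x$ variables over a predicate of arity $a$ can have $x^a$ literals, and a statement that counts atoms must pay for them (Proposition 11).

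In this paper we count objects instead. We assume that small substructures of the negative examples resemble those of a *background*, a random structure in which the facts on a set of objects may depend on the facts on its subsets. This class includes the binomial version of the random structures used to study phase transitions [7], as well as many models with dependent facts. Nothing is assumed about positive examples. We prove three results.

- Without widening the window, the greedy learner has a ratio that does not depend on the size of the optimal theory (Theorem 3).
- The coverage of any theory with $x$ terms per rule is determined, up to relative error $\varepsilon$, by substructures on $O(x\log^2(2x)+x\log(1/\varepsilon))$ objects (Theorem 4 and Corollary 8). This number does not depend on the literals, the rules, the arities, the domain or the background.
- A linear program over these substructures competes within a factor $1/(1-\varepsilon)$ with all such theories at once (Theorems 9 and 10). Windowing then needs only one parameter.

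The last learner returns a weighted vote of rules rather than a disjunction. For arbitrary negative examples our penalties can be large, and we do not improve the worst-case ratios of [2, 4].

Section 2 gives the setting. Section 3 treats learning inside the window, and section 4 proves the main theorem. Section 5 derives the algorithms, section 6 gives lower bounds, and section 7 concludes.

## 2 WINDOWS AND BACKGROUNDS

### 2.1 Basic Terminology

The vocabulary has $p$ predicates, of arities between $1$ and $a$, and a set $O$ of $c$ constants, called *objects*. An *interpretation* $I$ is a set of ground atoms. For $U\subseteq O$, let $I[U]$ be the set of atoms of $I$ whose arguments all lie in $U$. A *pattern* on $U$ is a condition $I[U]=\omega$.

A *rule* is an existentially quantified conjunction of literals, and a *theory* is a disjunction of rules. We write $H(I)\in\{0,1\}$ for the truth value of a theory $H$. An *$x$-rule* mentions at most $x$ distinct terms, variables or constants, and has any number of literals. Let $\mathcal H_x$ be the set of theories made of $x$-rules, where $1\le x\le c$.

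A pattern on at most $x$ objects is a ground $x$-rule. The constant-free theories of the window $[x,k]$ belong to $\mathcal H_x$ for every $k$. If rules also mention up to $y$ constants, the theories belong to $\mathcal H_{x+y}$.

For $H\in\mathcal H_x$ and a set $W$ of exactly $x$ objects, let $R_W(I)=1$ if some ground instance of a rule of $H$ has all its objects in $W$ and is true in $I$, and let $R_W(I)=0$ otherwise. Then $R_W$ depends only on $I[W]$, and $H=\max_W R_W$.

A sample $E$ has positives $P(E)$ and negatives $N(E)$. We assume $N(E)\ne\varnothing$ and write $J_E$ for the uniform distribution on it. The fraction of $E$ misclassified by a classifier $G$ is $d(G,E)$. For a distribution $J$ on interpretations, the *coverage* $J(H)$ is the probability that $H$ is true.

### 2.2 Locally Generated Backgrounds

For a nonempty $S\subseteq O$ with $|S|\le a$, the *cell* $I_S$ consists of the atoms of $I$ whose set of arguments is exactly $S$. Its *boundary* $I_{<S}$ is the list of cells on the proper subsets of $S$.

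**Definition 1.** *A* background *is a distribution of the form*

$$Q(I)=\prod_S \kappa_S(I_S\mid I_{<S}),$$

*where the $\kappa_S$ are arbitrary probability kernels.*

Atoms that are independent, with any probabilities, form a background. So do independent objects whose own attributes are arbitrarily correlated, joined by links that depend on the attributes of their endpoints. Zero probabilities are allowed, so relations may be typed, symmetric or antisymmetric. Related models appear in the study of projective relational distributions [10], but we require no symmetry among objects.

Under a background, $I[W]$ and $I[W']$ are conditionally independent given $I[W\cap W']$. Indeed, the remaining cells inside $W$ and inside $W'$ are distinct, and each group is generated from $I[W\cap W']$ alone.

### 2.3 Local Statistics

A function of $I$ has *order $r$* if it is a linear combination of indicators of patterns on at most $r$ objects. These functions form a space $\mathcal P_r$.

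**Definition 2.** *The* dependence cost *$\beta_r(J)$ of a distribution $J$ is the infimum of all $\beta\ge0$ for which some background $Q$ satisfies*

$$\mathbb E_J\,u^2\le(1+\beta)\,\mathbb E_Q\,u^2\qquad\text{for all }u\in\mathcal P_r. \tag{1}$$

Since $u^2\in\mathcal P_{2r}$, the cost is zero whenever $J$ agrees with a background on all patterns on at most $2r$ objects. None of our algorithms needs to know the background.

## 3 LEARNING INSIDE THE WINDOW

We first consider the greedy learner of [14]. It selects a rule with the least ratio of negatives to positives among the remaining examples. If this ratio is below one, it adds the rule, removes the examples covered, and repeats. Otherwise it stops.

Let it search any family of $x$-rules that includes all patterns on at most $x$ objects occurring in positive examples. The proof below combines Chvátal's pricing argument [5] with a second-moment version of the familiar replacement of a sunflower by its kernel (see [1]).

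**Theorem 3.** *Suppose that, for some background $Q$ and some $\lambda\ge1$, every pattern $K$ on at most $2x$ objects satisfies $Q(K)/\lambda\le J_E(K)\le\lambda Q(K)$. Then the greedy theory $G\in\mathcal H_x$ satisfies, for every $H\in\mathcal H_x$,*

$$d(G,E)\le\lambda^4\,4^x(1+\ln|E|)\,d(H,E).$$

*Proof.* We first cover $H$ by patterns of small total probability. For each set $W$ of $x$ objects, choose a function $g_W\ge0$ of $I[W]$ that vanishes where $R_W=0$ and on patterns of $Q$-probability zero. Put

$$Z=\sum_W g_W,\qquad Z_U=\sum_{W\supseteq U}\mathbb E_Q\big[g_W\mid I[U]\big]\quad(|U|\le x).$$

Choose the $g_W$ to maximize $\mathbb E_QZ$, subject to $Z_U\le1$ on all patterns of positive probability. The feasible set is compact because $Z_W=g_W$.

Let $\mathcal K$ consist of the patterns at which a constraint is tight, together with the patterns on $x$ objects of probability zero. Every $I$ with $H(I)=1$ satisfies a member of $\mathcal K$. Otherwise we could take $W$ with $R_W(I)=1$ and increase $g_W$ at $I[W]$. Moreover,

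$$\sum_{K\in\mathcal K}Q(K)\le\sum_U\mathbb E_QZ_U=2^x\,\mathbb E_QZ.$$

By conditional independence,

$$\mathbb E_QZ^2=\sum_{W,W'}\mathbb E_Q\Big[g_W\,\mathbb E_Q\big[g_{W'}\mid I[W\cap W']\big]\Big]\le\sum_W\mathbb E_Q\Big[g_W\sum_{U\subseteq W}Z_U\Big]\le2^x\,\mathbb E_QZ.$$

Write $J=J_E$. Since $Z$ vanishes where $H=0$, the Cauchy-Schwarz inequality gives $(\mathbb E_JZ)^2\le J(H)\,\mathbb E_JZ^2$. Both $Z$ and $Z^2$ are nonnegative combinations of patterns on at most $2x$ objects. Hence $\mathbb E_QZ\le\lambda^32^xJ(H)$, and

$$\sum_{K\in\mathcal K}J(K)\le\lambda^44^xJ(H). \tag{2}$$

Now give each positive example a price. This is the ratio of the rule that removed it, or $1$ if it was never removed. All prices are at most $1$, and their sum is the number of errors of $G$.

Fix $K\in\mathcal K$ and list its positives in order of removal, with the unremoved ones last. When the $l$-th from the end is removed, or when the algorithm stops without removing it, $K$ still covers at least $l$ positives. Its price is therefore at most $|N(E)|J(K)/l$.

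So the positives covered by $H$ have total price at most $(1+\ln|E|)\,|N(E)|\sum_KJ(K)$. The other positives are errors of $H$. The result follows from (2). □

## 4 WIDENING THE WINDOW

An exponential factor in (2) is unavoidable for covers by patterns (Proposition 11). We now remove it by allowing signed combinations of patterns on slightly more objects. For $0<\varepsilon\le1/2$, set

$$s=\left\lceil\log_2\frac{40}{\sqrt\varepsilon}\right\rceil,\qquad D=\max\left\{\left\lceil96x(1+\ln2x)^2\right\rceil,\ 2200\,xs\right\},\qquad r(x,\varepsilon)=3D.$$

Thus $r(x,\varepsilon)=O(x\log^2(2x)+x\log(1/\varepsilon))$.

**Theorem 4.** *Let $Q$ be a background and let $H\in\mathcal H_x$. There are functions $u_1,\dots,u_m,u_*$ of order $r(x,\varepsilon)$ such that, for every interpretation $I$,*

$$\sum_{i=1}^m u_i(I)^2\ge H(I),\qquad u_*(I)^2\ge1-H(I),$$

*and*

$$\mathbb E_Q\Big[u_*^2+\sum_{i=1}^m u_i^2\Big]\le1+\varepsilon\,Q(H).$$

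As in Razborov's proof [18], we split a disjunction according to its first true member, and we square approximations that are exact on one side. The difficulty is to avoid adding up the errors of all the members. We do so by combining a cutoff whose norm does not depend on their number with random deletion of objects at a geometric sequence of rates. The stability of the first true term under noise was used by Lovett, Wu and Zhang [16] to compress decision lists.

### 4.1 Independent Seeds

For each cell $S$, let the *seed* $\xi_S$ be a table with one entry for every possible boundary $B$. That entry has law $\kappa_S(\cdot\mid B)$, and all entries of all tables are independent. Looking up the cells in order of increasing size produces an interpretation $I(\xi)$ with law $Q$.

We work on the finite set of all tables, including those of probability zero. A function of $\xi$ is *$U$-local* if it depends only on the seeds $\xi_S$ with $S\subseteq U$. In particular, $I(\xi)[U]$ is $U$-local.

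Functions may take values in a finite-dimensional real or complex Euclidean space. We write $|F|$ for the pointwise norm and $\|F\|^2=\mathbb E|F|^2$.

For an object $v$, let $A_v$ average over all seeds $\xi_S$ with $v\in S$, and let $L_v=1-A_v$. These operators are commuting self-adjoint projections. For $U,Y\subseteq O$, put

$$L_U=\prod_{v\in U}L_v,\qquad \Pi_Y=L_Y\prod_{v\notin Y}A_v.$$

The $\Pi_Y$ are mutually orthogonal and sum to the identity. This is the vertex decomposition of generalized U-statistics [11]. The function $\Pi_YF$ is $Y$-local. A function $F$ is $U$-local exactly when $\Pi_YF=0$ for all $Y\not\subseteq U$.

For $\varphi:\mathbb Z\to\mathbb R$ and $W\subseteq O$, define

$$\varphi_W=\sum_Y\varphi(|Y\setminus W|)\,\Pi_Y.$$

This operator is a polynomial in the $A_v$ with $v\notin W$. Consequently:

> (S) If $F$ vanishes outside a $W$-local event, then so does $\varphi_WF$.

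### 4.2 A Cutoff for Overlapping Rules

Let $w=2x$. A *family* $F$ is a finite collection of functions $F_\alpha$, each with an associated set $W_\alpha$ of at most $w$ objects. It has *envelope* $\Gamma$ if $\sum_\alpha|F_\alpha|\le\Gamma$ pointwise. When we add or average families, the indices and the sets $W_\alpha$ are fixed.

**Lemma 5.** *There is a function $\varphi:\mathbb Z\to[0,1]$, with $\varphi(n)=1$ for $n\le D$ and $\varphi(n)=0$ for $n>2D$, such that every family with envelope $\Gamma$ satisfies*

$$\Big\|\sum_\alpha\varphi_{W_\alpha}F_\alpha\Big\|\le2\|\Gamma\|.$$

*Proof.* We use the classical construction of cutoffs by repeated averaging [9]. Let $b=4\sqrt{3wD}$. For $1\le l\le w$, let $X_l$ be uniform on $\{0,\dots,\lceil b/l\rceil-1\}$, independently. Set

$$\varphi(n)=\Pr[n-X_1-\dots-X_w\le D].$$

Since $D\ge48w(1+\ln w)^2$, we have $\sum_lX_l\le b(1+\ln w)\le D$. So $\varphi$ takes the required values.

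Let $\nabla\varphi(n)=\varphi(n)-\varphi(n-1)$. Averaging over $X_l$ and then applying $\nabla$ multiplies the supremum norm by at most $2l/b$. Hence, for $0\le l\le w$,

$$|\nabla^l\varphi|\le(2/b)^l\,l!,\qquad \nabla^l\varphi(n)=0\ \text{ for }n>3D. \tag{3}$$

Newton's formula $\varphi(n-j)=\sum_l(-1)^l\binom jl\nabla^l\varphi(n)$ gives

$$\varphi_W=\sum_{U\subseteq W}(-1)^{|U|}\,L_U\,(\nabla^{|U|}\varphi)_\varnothing.$$

To check this, apply both sides to the range of $\Pi_Y$, with $n=|Y|$ and $j=|Y\cap W|$.

Take $\psi$ with $\|\psi\|\le1$, and put $\psi_l=(\nabla^l\varphi)_\varnothing\psi$. By self-adjointness and two uses of Cauchy-Schwarz,

$$\begin{aligned}
\Big|\Big\langle\sum_\alpha\varphi_{W_\alpha}F_\alpha,\psi\Big\rangle\Big|
&\le\sum_{l=0}^w\mathbb E\sum_\alpha|F_\alpha|\sum_{U\subseteq W_\alpha,\ |U|=l}|L_U\psi_l|\\
&\le\sum_{l=0}^w\binom wl^{1/2}\mathbb E\Big[\Gamma\Big(\sum_{U\subseteq O,\ |U|=l}|L_U\psi_l|^2\Big)^{1/2}\Big]\\
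&\le\|\Gamma\|\sum_{l=0}^w\binom wl^{1/2}\Big(\sum_Y\binom{|Y|}l\,|\nabla^l\varphi(|Y|)|^2\,\|\Pi_Y\psi\|^2\Big)^{1/2}.
\end{aligned}$$

By (3), the $l$-th summand is at most

$$\binom wl^{1/2}\binom{3D}l^{1/2}\Big(\frac2b\Big)^l\,l!\le\Big(\frac{2\sqrt{3wD}}b\Big)^l=2^{-l}.$$

Summing over $l$ proves the lemma. □

Fix this $\varphi$, and define the *residual* of a family by

$$\operatorname{Res}(F)=\sum_\alpha(1-\varphi_{W_\alpha})F_\alpha.$$

The residual is linear in $F$, and it satisfies

$$\|\operatorname{Res}(F)\|\le3\|\Gamma\|,\qquad\Pi_Y\operatorname{Res}(F)=0\ \text{ for }|Y|\le D. \tag{4}$$

**Lemma 6.** *Let $T$ contain each object independently with probability $\rho$. Let $F$ be a random family, jointly distributed with $T$, whose members are always $T$-local and which has a fixed envelope $\Gamma$. Then its mean $\bar F$ satisfies*

$$\|\operatorname{Res}(\bar F)\|\le3\rho^{D/2}\|\Gamma\|.$$

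*Proof.* The function $G=\operatorname{Res}(F)$ is $T$-local, because each $\varphi_W$ commutes with each $\Pi_Y$. Taking expectations over $(T,F)$, Cauchy-Schwarz gives

$$\|\Pi_Y\operatorname{Res}(\bar F)\|^2=\big\|\mathbb E[\mathbf 1_{Y\subseteq T}\,\Pi_YG]\big\|^2\le\rho^{|Y|}\,\mathbb E\|\Pi_YG\|^2.$$

Sum over $|Y|>D$ and use (4). □

### 4.3 Deleting Objects

List the sets of $x$ objects as $V_1,\dots,V_m$, and write $R_i(\xi)=R_{V_i}(I(\xi))$. Add a default index $m+1$, with $V_{m+1}=\varnothing$ and $R_{m+1}=1$. Note that $V_j\setminus V_i\ne\varnothing$ whenever $j<i$. Put $f(\xi)=H(I(\xi))$ and $q=Q(H)=\|f\|^2$.

For $T\subseteq O$, let $\operatorname{first}(\xi,T)$ be the least $i$ with $V_i\subseteq T$ and $R_i(\xi)=1$. It is a $T$-local function of $\xi$. Let $\chi_i$ be the indicator of $\operatorname{first}(\xi,O)=i$.

Set $\rho_0=1$ and $\rho_t=\exp(-2^{t-1}/x)$ for $t\ge1$. Give each object an independent uniform mark in $(0,1)$, and let $T_t$ be the set of objects with mark at most $\rho_t$. Thus $O=T_0\supseteq T_1\supseteq\cdots$. For $t\ge0$ and $j<i$, define

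$$\begin{aligned}
h_i^t(\xi)&=\rho_t^{-|V_i|}\Pr[\operatorname{first}(\xi,T_t)=i],\\
M_{ij}^t(\xi)&=\rho_{t+1}^{-|V_i|}\Pr[\operatorname{first}(\xi,T_{t+1})=i,\ \operatorname{first}(\xi,T_t)=j],
\end{aligned}$$

where the probabilities are over the marks. The marks inside and outside $V_i$ are independent, so

$$h_i^t=R_i\cdot\Pr[\text{no }j<i\text{ has }R_j=1\text{ and }V_j\setminus V_i\subseteq T_t].$$

In particular $h_i^0=\chi_i$, and $h_i^t\to R_i$ as $t\to\infty$.

Split the event $\operatorname{first}(\xi,T_{t+1})=i$ according to $\operatorname{first}(\xi,T_t)$, which is at most $i$. By the same independence, the value $i$ contributes $h_i^t$ to $h_i^{t+1}$. Therefore $h_i^{t+1}=h_i^t+\sum_{j<i}M_{ij}^t$, and

$$R_i=\chi_i+\sum_{j<i}M_{ij},\qquad\text{where }M_{ij}=\sum_{t\ge0}M_{ij}^t. \tag{5}$$

Each $M_{ij}$ vanishes unless $R_i=R_j=1$.

Let $\mathbf e_1,\dots,\mathbf e_{m+1}$ be orthonormal vectors. We regard $M^t$ as the family of functions $M_{ij}^t\mathbf e_i$, for $j<i$, with associated sets $V_i\cup V_j$.

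**Lemma 7.** *We have $\sum_{t\ge0}\|\operatorname{Res}(M^t)\|\le\sqrt{\varepsilon q}$.*

*Proof.* Put $K=D/x\ge2200s$. We treat $t\ge1$ directly and $t=0$ by extrapolation.

For $t\ge1$, the family $M^t$ is the mean over the marks of a $T_t$-local family. At each $\xi$, at most one member of that family is nonzero. Every member vanishes where $f=0$, since $j\le m$. So $\rho_{t+1}^{-x}f$ is an envelope, and Lemma 6 gives

$$\sum_{t\ge1}\|\operatorname{Res}(M^t)\|\le3\sqrt q\sum_{t\ge1}e^{2^t(1-K/4)}\le6\sqrt q\,e^{-K/4}\le6\sqrt q\,2^{-s}. \tag{6}$$

For $t=0$, let $X$ contain each object independently with probability $\sigma$, independently of the marks. For $j<i$, define

$$B_{ij}(\sigma)=\rho_1^{-|V_i|}\Pr[\operatorname{first}(\xi,T_1\setminus X)=i,\ \operatorname{first}(\xi,O\setminus X)=j].$$

The resulting family $B(\sigma)$ is a polynomial in $\sigma$, and $B(0)=M^0$. Since $\rho_1^{-x}=e$, Lemma 6 applied to $O\setminus X$ gives

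$$\|\operatorname{Res}(B(\sigma))\|\le3e\sqrt q\,e^{-\sigma D/2}\qquad(0\le\sigma\le1). \tag{7}$$

Next we bound $B(\sigma)$ for small complex $\sigma$. Fix $\xi$ and $T_1$. The two indices can be found by the following decision tree, which queries membership in $X$.

In each round, let $X_0$ be the set of objects already found in $X$. Compute $i=\operatorname{first}(\xi,T_1\setminus X_0)$ and $j=\operatorname{first}(\xi,O\setminus X_0)$. Query the unqueried objects of $V_i\cup V_j$ in a fixed order. If one lies in $X$, start a new round. If none does, output $(i,j)$. The output is correct, since deleting objects outside $V_i\cup V_j$ changes neither index.

This tree has at most $w^n$ leaves with $n$ positive answers. Each has probability $\sigma^n(1-\sigma)^{n'}$ for some $n'\le w(n+1)$. For complex $|\sigma|\le1/(4w)=1/(8x)$, the absolute values of these expressions sum to at most

$$\sum_{n\ge0}4^{-n}e^{(n+1)/4}<2.$$

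Hence $B(\sigma)$ has envelope $2ef$ on this disc.

Let $\Phi(z)=\operatorname{Res}(B(z/(8x)))$ and $\Lambda=6e\sqrt q$. By (4), $\|\Phi(z)\|\le\Lambda$ for $|z|\le1$. By Cauchy's estimate, every coefficient of $\Phi$ has norm at most $\Lambda$.

Let $\Phi_s$ be the truncation of $\Phi$ to degree $s$. For real $z\in[1/44,1/22]$, inequality (7) and the coefficient bound give

$$\|\Phi_s(z)\|\le\Lambda e^{-K/704}+\Lambda\,22^{-s}\le2\Lambda\,22^{-s}.$$

Recover $\Phi_s(0)$ by Lagrange interpolation from the nodes $(1+l/s)/44$, for $0\le l\le s$. The absolute values of the interpolation weights sum to at most

$$\sum_{l=0}^s\frac{(2s)^s}{l!\,(s-l)!}=\frac{(4s)^s}{s!}\le11^s.$$

Therefore $\|\operatorname{Res}(M^0)\|=\|\Phi_s(0)\|\le2\Lambda\,2^{-s}\le33\sqrt q\,2^{-s}$. Together with (6), the total is at most $39\sqrt q\,2^{-s}\le\sqrt{\varepsilon q}$. □

### 4.4 Proof of the Main Theorem

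*Proof of Theorem 4.* For $1\le i\le m+1$, set

$$\tilde u_i=R_i-\sum_{j<i}\varphi_{V_i\cup V_j}M_{ij}.$$

This is a sum of $Y$-local functions with $|Y|\le2D+2x\le3D$.

If $\chi_i(\xi)=1$, then $R_i(\xi)=1$ and $R_j(\xi)=0$ for all $j<i$. Property (S) then gives $\tilde u_i(\xi)=1$. So the vectors $\tilde u-\chi$ and $\chi$ are orthogonal at every point. By (5), $\tilde u-\chi=\sum_t\operatorname{Res}(M^t)$. Lemma 7 yields

$$\|\tilde u\|^2=\|\chi\|^2+\|\tilde u-\chi\|^2\le1+\varepsilon q.$$

It remains to eliminate the seeds. Given any interpretation $I$, form $\xi^I$ from random seeds by overwriting, in each table $\xi_S$, the entry for $I_{<S}$ with $I_S$. Then $I(\xi^I)=I$. Define

$$u_i(I)=\mathbb E\,\tilde u_i(\xi^I),\qquad u_*=u_{m+1}.$$

This operation turns a $Y$-local function into a function of $I[Y]$, so each $u_i$ has order $3D$. The index $\operatorname{first}(\xi^I,O)$ depends only on $I$, and $u_i(I)=1$ for that index. It equals $m+1$ exactly when $H(I)=0$. This proves the two pointwise inequalities.

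Finally, if $Q(I)>0$, then $\xi^I$ has the law of $\xi$ conditioned on $I(\xi)=I$. Jensen's inequality gives $\mathbb E_Qu_i^2\le\|\tilde u_i\|^2$ for each $i$, which completes the proof. □

**Corollary 8.** *Let $H\in\mathcal H_x$, and suppose that $J$ and a background $Q$ satisfy (1) with $r=r(x,\varepsilon)$. Then*

$$(1-\varepsilon)\,Q(H)-\beta\ \le\ J(H)\ \le\ (1+\beta)(1+\varepsilon)\,Q(H).$$

*Moreover, there is $g\in\mathcal P_{2r}$ with $g\ge H$ everywhere and*

$$\mathbb E_J\,g\le\frac{J(H)+\beta}{1-\varepsilon}.$$

*Proof.* Let $g=\sum_{i\le m}u_i^2$ and $q=Q(H)$. Theorem 4 implies $\mathbb E_Qg\le(1+\varepsilon)q$ and $\mathbb E_Qu_*^2\le1-(1-\varepsilon)q$. The first inequality and (1) give the upper bound on $J(H)$.

The second gives $1-J(H)\le(1+\beta)(1-(1-\varepsilon)q)$, that is,

$$(1+\beta)(1-\varepsilon)q\le J(H)+\beta. \tag{8}$$

This implies the lower bound. Finally,

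$$\mathbb E_Jg\le(1+\beta)(1+\varepsilon q)-\mathbb E_Ju_*^2\le J(H)+\beta+\varepsilon(1+\beta)q,$$

and (8) gives the last claim. □

## 5 WINDOWING

Corollary 8 replaces the search for a theory by a linear program. The learner in figure 1 is a one-sided form of polynomial regression [12, 13]. The use of pointwise approximations under moment conditions follows [8]. Because $g\ge H$ holds everywhere, no condition is needed on the positives.

> **Input:** a sample $E$ and an order $r$.
>
> 1. List the patterns on at most $2r$ objects that occur in $E$.
> 2. Find a linear combination $g$ of their indicators that minimizes
> $$\ell(g)=\sum_{I\in P(E)}\max\{0,1-g(I)\}+\sum_{I\in N(E)}\max\{0,g(I)\}.$$
> 3. Return the classifier $G=\mathbf 1[g\ge\theta]$, with $\theta\in(0,1]$ chosen to minimize $d(G,E)$.

**Figure 1:** WideLearn$(E,r)$

**Theorem 9.** WideLearn *runs in time polynomial in the size of $E$ and in $c^{\,r}$. If $r\ge r(x,\varepsilon)$, then for every sample $E$ and every $H\in\mathcal H_x$ its output satisfies*

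$$d(G,E)\le\frac{d(H,E)+\beta_r(J_E)}{1-\varepsilon}.$$

*Proof.* At most $|E|(c+1)^{2r}$ patterns are listed, and step 2 is a linear program. The unlisted patterns vanish on $E$, so $g$ minimizes $\ell$ over all of $\mathcal P_{2r}$. A uniformly random threshold makes at most $\ell(g)$ errors in expectation. Hence $|E|\,d(G,E)\le\ell(g)$.

Take any $\beta$ and $Q$ that satisfy (1) for $J_E$, and let $g^*$ be given by Corollary 8. Since $g^*\ge H\ge0$, a positive example contributes nothing to $\ell(g^*)$ if $H$ covers it, and at most $1$ otherwise. The negatives contribute at most $|N(E)|(J_E(H)+\beta)/(1-\varepsilon)$. Divide by $|E|$ and take the infimum over $\beta$. □

This bound has the same shape as the one in the introduction. The logarithmic factor has become $1/(1-\varepsilon)$, and the penalty no longer depends on the theory.

Now suppose that examples are drawn independently from a distribution whose negative class has law $J$. Let $\operatorname{err}$ denote generalization error. Since the bound does not involve $k$, the lattice of windows can be replaced by the chain of orders, as in figure 2.

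> **Input:** independent samples $E$ and $E'$ of size $n$, and a maximal order $r_{\max}$.
>
> 1. For $r=1,\dots,r_{\max}$, let $G_r=$ WideLearn$(E,r)$.
> 2. Return the $G_r$ that minimizes $d(G_r,E')$.

**Figure 2:** Windowing by order

**Theorem 10.** *Let $G$ be the output of figure 2, and let $n_r=c^{2r}\,2^{p(2r)^a}$. Whenever $r=r(x,\varepsilon)\le r_{\max}$, every $H\in\mathcal H_x$ satisfies*

$$\mathbb E\operatorname{err}(G)\le\frac{\operatorname{err}(H)+\beta_r(J)}{1-\varepsilon}+C\sqrt{\frac{n_r}n}+\sqrt{\frac{2\ln(2r_{\max})}n},$$

*where $C$ is an absolute constant.*

*Suppose in addition that $J$ is invariant under renaming objects and that $H$ has no constants. If the linear program is taken over the invariant functions in $\mathcal P_{2r}$, the same bound holds with $n_r=2^{p(2r)^a}$.*

*Proof.* Fix $\beta$ and $Q$ satisfying (1) for $J$, and take $g^*$ from Corollary 8. As in the previous proof,

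$$\mathbb E\,d(G_r,E)\le\frac{\mathbb E\,\ell(g^*)}n\le\frac{\operatorname{err}(H)+\beta}{1-\varepsilon}.$$

The space $\mathcal P_{2r}$ contains the constants and is spanned by the patterns on exactly $\min\{2r,c\}$ objects. So its thresholds have VC dimension at most $n_r$. For a class of VC dimension $v$, the expected largest difference between empirical and true error is at most $C\sqrt{v/n}$ [6]. This gives the second term.

By Hoeffding's lemma, the expected largest deviation of the $r_{\max}$ validation errors is at most $\sqrt{\ln(2r_{\max})/(2n)}$. Selection loses at most twice this amount.

In the invariant case, average $g^*$ over all renamings of the objects. The average still dominates $H$ and has the same mean under $J$. The invariant functions are spanned by the counts of patterns up to isomorphism, and there are at most $2^{p(2r)^a}$ such counts. □

The penalty in Theorem 10 concerns the distribution of negatives, so the sample itself need not have small dependence cost.

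## 6 LIMITS

The first example below is the parity construction attributed to Mansour in [17].

**Proposition 11.**

1. *Relative error $\varepsilon$ in the coverage of theories in $\mathcal H_x$ cannot be guaranteed by agreement with a background on sets of fewer than $x\lfloor\log_2(1/\varepsilon)\rfloor$ objects.*
2. *Agreement with a background on every set of fewer than $x^a$ atoms can leave an error of $1/2$ in the coverage of a theory in $\mathcal H_x$.*
3. *Even for $\lambda=1$, the factor $4^x$ in (2) cannot be replaced by a number smaller than $(e/(e-1))^x$.*

*Proof.* For part 1, take one unary predicate, the uniform background, and $n=\lfloor\log_2(1/\varepsilon)\rfloor$ blocks of $x$ objects. Let $H$ say that some block has an odd number of true atoms. Let $J$ be $Q$ conditioned on an odd total. The two distributions agree on every proper subset of the objects. But $J(H)=1$ and $Q(H)=1-2^{-n}$, so $J(H)>(1+\varepsilon)Q(H)$.

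For part 2, take $x$ objects, one predicate of arity $a$, and the uniform background. Let $H$ say that the number of true atoms is odd, and let $J$ be $Q$ conditioned on $H$.

For part 3, take $x$ blocks of $n$ objects and one unary predicate, with each atom true independently with probability $1/n$. Let $H$ say that every block has a true atom. Then $H\in\mathcal H_x$, and $Q(H)\to(1-1/e)^x$ as $n\to\infty$.

Let $J^*$ make exactly one uniformly chosen atom true in each block, independently. Every pattern $K$ on at most $x$ objects has $Q(K)\ge(1-1/n)^xJ^*(K)$. Since $J^*(H)=1$, any cover of $H$ by such patterns has total $Q$-probability at least $(1-1/n)^x$, which tends to $1$. □

Some assumption on the reference distribution is also necessary. Linial and Nisan [15] showed that two systems of $c$ events can agree on all intersections of at most $r\le\sqrt c$ events, while the probabilities of their unions differ by a factor of order $c/r^2$. Thus Corollary 8 fails for unrestricted $Q$, already when $x=1$.

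## 7 CONCLUSION

When negative examples locally resemble a background, the overlap among the rules of a theory is controlled by the number of objects that one rule can mention. Greedy covering then has a ratio independent of the size of the theory. For any fixed $\varepsilon$, widening the window by a polylogarithmic factor brings the ratio down to $1/(1-\varepsilon)$. Neither guarantee depends on the number of literals or assumes anything about the positives.

Several questions remain. We do not know whether the term $x\log^2(2x)$ can be reduced to $O(x)$, and our constants are too large to suggest practical settings. Backgrounds also exclude hidden attributes of objects, which are common in relational data. Finally, the best ratio achievable in polynomial time for arbitrary negative examples remains open.
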